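# Complexity of Dynamic Spectrum Management with Few Negative Entries in the Optimality Certificate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic Spectrum Management (DSM) for Digital Subscriber Lines (DSL) requires maximizing a weighted sum of data rates with interference treated as noise. Under one total power constraint, this nonconvex problem is known to be solvable in polynomial time when a matrix $\mathbf B$ built from the channel is nonsingular and $\mathbf C=\mathbf I-\mathbf B^{-1}$ has no negative entry. This paper determines what happens when $\mathbf C$ has a few. With general weights, one negative entry makes exact optimization NP-hard, wherever it lies and however small a fixed bound is put on its size. If the negative entries occupy $d$ rows and columns in total, a spectrum within a factor $1-\epsilon$ of the optimum can nevertheless be computed in time $(\tau/\epsilon)^{O(d+1)}$, where $\tau$ is the input length. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every sign pattern with large enough $d$. When all negative entries are diagonal, one geometric program solves the problem up to an explicit additive error that does not involve their number.**

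## I. Introduction

Crosstalk between the lines of a cable bundle limits the data rates of Digital Subscriber Line (DSL) systems. Dynamic Spectrum Management (DSM) counters it by shaping the transmit spectra of the users. When receivers treat interference as noise, this leads to weighted sum rate maximization in a multi-carrier interference channel. That problem is NP-hard [2], and general global methods such as [3] [4] come with exponential running time bounds.

Tsiaflakis, Tan, Yi, Chiang and Moonen [1] found a tractable case. They form a matrix $\mathbf B$ from the crosstalk, the noise and one total power constraint. If $\mathbf B$ is nonsingular and $\mathbf C=\mathbf I-\mathbf B^{-1}$ is entrywise nonnegative, the problem becomes a geometric program (GP). Conditions of this kind were developed further under the name of nonnegative quasi-inverses, together with convex relaxations and branch and bound methods for channels that violate them [5] [6]. More recently, convexity of rate regions has been derived from inverse Z-matrix conditions [7].

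The certificate can fail narrowly. In the seven- and eight-user simulations of [1], about 0.01% of the entries of $\mathbf C$ are negative. Algorithm DSM-GP of [1] replaces them by zero, in the expectation that little is lost when they are few. This raises a question that, to our knowledge, has not been studied: *how does the complexity of DSM depend on the negative entries of $\mathbf C$?*

This paper answers the question for one total power constraint, general weights and nonsingular $\mathbf B$. Let $d$ be the number of rows plus the number of columns of $\mathbf C$ that contain a negative entry.

- For fixed $d$ there is a fully polynomial approximation scheme, whatever the size of the negative entries (Theorem 1).
- Waiving nonnegativity at any one position makes exact optimization NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent of the approximation scheme must be linear in $d$ for every sign pattern with large $d$ (Theorem 2). The hard instances have one tone, unequal weights and low power.
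- The accuracy of DSM-GP can be bounded through the size of the negative entries, which supplies the continuity statement left open in [1]. It cannot be bounded through their number (Theorem 3).
- If all negative entries are diagonal, a reweighted GP has an additive guarantee that does not involve their number (Theorem 4).

The first two results resemble those for quadratic programs with few negative eigenvalues [8] [9] [10], but do not follow from them. The rates are not quadratic, and a reduction must keep both the crosstalk gains and almost all entries of $\mathbf C$ nonnegative. Our reduction simulates a circuit by a quadratic function with geometrically decreasing weights, an idea used in [11]. Our rounding step uses a maximum-volume basis, as in [12].

Matrices and column vectors are written in bold, and $\succeq$ is the entrywise order. The all-ones vector is $\mathbf 1$, and $z^+=\max(z,0)$. Rates are in nats.

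## II. System Model

There are $N$ users and $K$ tones. Each of the $L=NK$ pairs of a user and a tone is called a *link*. Link $l$ has transmit power $s_l$ and bit loading

$$r_l=\ln\Big(1+\frac{s_l}{(\mathbf{Gs})_l+v_l}\Big). \tag{1}$$

Here $G_{lj}\ge0$ is the crosstalk gain from link $j$ into link $l$, $G_{ll}=0$, and $v_l>0$ is the noise power. Both are normalized by the direct gain and include the gap to capacity. The fraction in (1) is the signal to interference plus noise ratio (SINR). Synchronous transmission corresponds to a block diagonal $\mathbf G$ with one block per tone. Asynchronous transmission adds entries outside these blocks.

## III. Spectrum Management Problems with a Sign Pattern

Given weights $\mathbf w\succeq\mathbf 0$, not all zero, and a total power $P>0$, the problem is

$$f^*=\max\Big\{\sum_l w_lr_l:\ \mathbf s\succeq\mathbf 0,\ \mathbf 1^T\mathbf s\le P\Big\}. \tag{2}$$

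All data are rational, with total bit length $\tau$. The power constraint is tight at an optimum [1, Lemma 1]. With

$$\mathbf F=\mathbf G+\mathbf v\mathbf 1^T/P,\qquad \mathbf B=\mathbf I+\mathbf F,$$

problem (2) therefore amounts to maximizing the scale invariant function

$$f(\mathbf s)=\sum_l w_l\ln\frac{(\mathbf{Bs})_l}{(\mathbf{Fs})_l}$$

over nonzero $\mathbf s\succeq\mathbf 0$, and scaling the maximizer to total power $P$. In this form the SINR of link $l$ is $s_l/(\mathbf{Fs})_l$. We will use the concavity bound

$$\ln(1+cx)\ge c\ln(1+x),\qquad 0\le c\le1,\ x\ge0. \tag{3}$$

Throughout, $\mathbf B$ is nonsingular and $\mathbf C=\mathbf I-\mathbf B^{-1}$. The substitution $\mathbf y=\mathbf{Bs}$ of [1] gives $\mathbf{Cy}=\mathbf{Fs}$ and $\mathbf s=\mathbf y-\mathbf{Cy}$.

If $\mathbf A=\mathbf I+\mathbf G$ is nonsingular, put $\mathbf H=\mathbf I-\mathbf A^{-1}$, $\mathbf u=\mathbf A^{-1}\mathbf v$ and $\bar{\mathbf u}^T=\mathbf 1^T\mathbf A^{-1}$. Whenever $P+\mathbf 1^T\mathbf u\neq0$, the Sherman–Morrison formula shows that $\mathbf B$ is nonsingular and

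$$\mathbf C=\mathbf H+\frac{\mathbf u\bar{\mathbf u}^T}{P+\mathbf 1^T\mathbf u}. \tag{4}$$

*Definition 1:* A *pattern* is a finite set $\mathcal N$ of matrix positions. Its *defect* $d$ is the number of rows it meets plus the number of columns it meets. DSM($\mathcal N$) is problem (2) restricted to instances with $C_{lj}\ge0$ for all $(l,j)\notin\mathcal N$.

Thus $d\le2|\mathcal N|$, and [1] solves DSM($\emptyset$).

## IV. Optimality Certificates with Negative Entries

### A. Polynomial time approximation

Convexity can be restored by fixing the received powers of the columns in the pattern and the interference powers of its rows. Rounding these $d$ numbers separately does not work, because $\mathbf{Cy}$ may involve severe cancellation. The following lemma rounds them jointly, by moving the transmit powers.

**Lemma 1:** Let $\mathbf T$ be a rational $d\times L$ matrix and let $0<\eta,\sigma\le1$. One can list a set $\mathcal T$ of at most $(14L^2\eta^{-1}\log_2(4/\sigma))^d$ vectors with the following property. For each $\mathbf s^\circ\in[\sigma,2]^L$ there is an $\mathbf s'$ with $\mathbf s^\circ\preceq\mathbf s'\preceq(1+\eta)\mathbf s^\circ$ and $\mathbf{Ts}'\in\mathcal T$.

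*Proof:* Let $\mathbf t_i$ be the columns of $\mathbf T$ and $d'$ its rank. Choose a set $S$ of $d'$ indices for which the vectors $s_i^\circ\mathbf t_i$ span the largest $d'$-dimensional volume. By Cramer's rule, every $s_j^\circ\mathbf t_j$ is a combination of them with coefficients in $[-1,1]$. Hence

$$\mathbf{Ts}^\circ=\sum_{i\in S}c_is_i^\circ\mathbf t_i,\qquad |c_i|\le L.$$

For $i\in S$, let $\pi_i$ be the power of two in $(\eta s_i^\circ/2,\eta s_i^\circ]$ and let $n_i=\lceil c_is_i^\circ/\pi_i\rceil$. Obtain $\mathbf s'$ by adding $n_i\pi_i-c_is_i^\circ\in[0,\pi_i)$ to $s_i^\circ$ for each $i\in S$. Then $\mathbf{Ts}'=\sum_{i\in S}n_i\pi_i\mathbf t_i$.

Each term has at most $L$ possible indices, $2\log_2(4/\sigma)$ possible values of $\pi_i$, and $7L/\eta$ possible values of $n_i$. Let $\mathcal T$ consist of all such sums. ■

**Theorem 1:** Let the negative entries of $\mathbf C$ form a pattern of defect $d$, and let $0<\epsilon<1$. A spectrum $\mathbf s$ with $f(\mathbf s)\ge(1-\epsilon)f^*$ can be computed in time

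$$(\tau/\epsilon)^{O(d)}\,\mathrm{poly}(\tau,\log(1/\epsilon)).$$

*Proof:* Let $\mathcal R$ and $\mathcal J$ be the rows and the columns of the pattern. Let $F_{\min}>0$ and $F_{\max}$ be the extreme entries of $\mathbf F$. Take a power of two $\eta\in[\epsilon/20,\epsilon/10]$, and put $\sigma=\eta F_{\min}/(L(1+F_{\max}))$.

Apply Lemma 1 to the matrix formed by the rows $\mathcal J$ of $\mathbf B$ and the rows $\mathcal R$ of $\mathbf F$. For each positive vector $(\hat{\mathbf y},\hat{\mathbf z})\in\mathcal T$, put $z_l=\hat z_l+\eta\sigma$ and consider

$$\begin{array}{ll}
\max_{\mathbf y} & \sum_{l\notin\mathcal R}w_l\ln\big(y_l/(\mathbf{Cy})_l\big)+\sum_{l\in\mathcal R}w_l\ln(y_l/z_l)\\
\text{s.t.} & y_j=\hat y_j,\quad j\in\mathcal J,\\
& (\mathbf{Cy})_l\le y_l,\quad l\notin\mathcal R,\\
& (\mathbf{Cy})_l\le z_l\le y_l,\quad l\in\mathcal R,\\
& \sigma\le y_l\le 8L(1+F_{\max}),\quad\forall l.
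\end{array}\tag{5}$$

The rows of $\mathbf C$ outside $\mathcal R$ are nonnegative, and they are nonzero because $\mathbf{CB}=\mathbf F$. In the rows of $\mathcal R$, negative coefficients multiply only fixed variables. So (5) is convex in the logarithms of the free variables. Any feasible $\mathbf y$ gives a nonzero $\mathbf s=\mathbf y-\mathbf{Cy}\succeq\mathbf 0$ for which $f(\mathbf s)$ is at least the objective of (5).

We show that one of these programs has value close to $f^*$. Let $\mathbf s^*$ be optimal with $\mathbf 1^T\mathbf s^*=1$, and put $\mathbf s^\circ=\mathbf s^*+\sigma\mathbf 1$. Then $\mathbf{Fs}^\circ\preceq(1+\eta)\mathbf{Fs}^*$. The vector $\mathbf s'$ of Lemma 1 therefore has every SINR at least $(1+\eta)^{-2}$ times its value at $\mathbf s^*$.

Consider the program belonging to $\mathbf{Ts}'$. Both $s_l'$ and $(\mathbf{Fs}')_l$ are at least $\sigma$, so $\mathbf y'=\mathbf{Bs}'$ satisfies all its inequalities with slack at least $\eta\sigma$. For $l\in\mathcal R$,

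$$\frac{y_l'}{z_l}-1=\frac{s_l'-\eta\sigma}{(\mathbf{Fs}')_l+\eta\sigma}\ge\frac{1-\eta}{1+\eta}\cdot\frac{s_l'}{(\mathbf{Fs}')_l}.$$

By (3), the objective at $\mathbf y'$ is at least $(1-\eta)(1+\eta)^{-3}f^*\ge(1-4\eta)f^*$.

Reserve half of the slack for rounding the output. In the free logarithmic variables, the feasible set of this program lies in a known box and still contains a ball of radius $2^{-\mathrm{poly}(\tau,\log(1/\epsilon))}$. The objective is $2\sum_lw_l$-Lipschitz, and $f^*\ge\max_lw_l/(1+F_{\max})$. The ellipsoid method [13] therefore finds a feasible rational point of value at least $(1-5\eta)f^*$ in time $\mathrm{poly}(\tau,\log(1/\epsilon))$.

Run it for this long on every program (5), and discard infeasible outputs. Evaluate $f$ on the resulting spectra to accuracy $\eta f^*$ and return the best. Its value is at least $(1-7\eta)f^*$. ■

### B. Hardness analysis

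For $d=0$, the running time in Theorem 1 is polynomial in $\log(1/\epsilon)$. We now show that no other pattern has this property unless P = NP. We also use ETH [14], which asserts that for some $c_0>0$, satisfiability of 3-CNF formulas $\phi$ with $n_0$ variables cannot be decided in time $2^{c_0n_0}\mathrm{poly}(|\phi|)$.

**Theorem 2:** Fix a nonempty pattern $\mathcal N$ of defect $d$ and a number $\delta_0>0$. Restrict DSM($\mathcal N$) to single-tone instances in which every entry of $\mathbf C$ is at least $-\delta_0$.

(a) Deciding whether $f^*$ is at least a given rational number is NP-hard. Unless P = NP, no algorithm finds $\mathbf s$ with $f(\mathbf s)\ge(1-\epsilon)f^*$ in time $\mathrm{poly}(\tau,\log(1/\epsilon))$.

(b) Under ETH there are constants $c>0$ and $d_0$, independent of $\mathcal N$ and $\delta_0$, such that for $d\ge d_0$ no algorithm finds such an $\mathbf s$ in time $O((\tau/\epsilon)^{cd})$.

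The proof builds a channel whose objective is, to second order in $P$, flat in about $d$ directions. These directions serve as the inputs of a circuit. Weak crosstalk among the other links evaluates the circuit without creating further negative entries.

*Definition 2:* A *circuit* has inputs $\mathbf t\in\mathbb R^q$ and $n$ gates arranged in $h$ layers. Gate $g$ has output $p_g=z_g^+$, where $z_g$ is an affine function of the inputs and of the outputs of earlier layers. The coefficients of $z_g$, including the constant term, are integers whose absolute values sum to at most $Z$, where $Z\ge4$. The circuit is *accepting* if $p_n(\mathbf t)=0$ for some $\mathbf t\in[0,1]^q$. It is *rejecting* if $p_n(\mathbf t)\ge1$ for all $\mathbf t\in\mathbb R^q$.

**Lemma 2:** For any $q\ge1$, a 3-CNF formula $\phi$ with $n_0$ variables can be turned into a circuit with $q$ inputs that is accepting if $\phi$ is satisfiable and rejecting otherwise. This takes time polynomial in the size of the circuit, and can be done with either

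(a) $n$, $h$ and $Z$ polynomial in $|\phi|$, or

(b) $h=4$ and $n,Z\le(q|\phi|2^{n_0/q})^{O(1)}$.

*Proof:* We construct one affine expression $\xi_j$ for each variable. Its two literals are represented by the gates $\xi_j^+$ and $(-\xi_j)^+$. Each clause receives the gate $(1-\text{sum of its literals})^+$, and the last gate adds the clause gates.

If $\phi$ is unsatisfiable, then for every $\mathbf t$ the assignment given by the signs of the $\xi_j$ violates some clause. All literal gates of that clause vanish, so $p_n\ge1$. It remains to ensure that every sign vector is attained, with all $|\xi_j|\ge1$, at some $\mathbf t\in[0,1]^q$.

For (a) we iterate a tent map, as in [15]. Let $\xi_1=4t_1-2$ and $\xi_{j+1}=6-4\xi_j^+-4(-\xi_j)^+$. Start from $\xi_{n_0}=\pm1$ and work backwards. At each step $|\xi_j|=(6-\xi_{j+1})/4\in[1,2]$, and the sign can be chosen freely. The process ends with $t_1\in[0,1]$.

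For (b), split the variables into $q$ groups of size at most $\lceil n_0/q\rceil$, and let $T=2^{\lceil n_0/q\rceil}$. The first layer consists of the gates $(Tt_i-a)^+$ for $a=0,\dots,T-1$. For a variable of group $i$, let $\xi_j$ be a piecewise linear function of $t_i$ whose value at $a/T$ is the sign of that variable in the $a$th assignment of the group. It can be written as $\pm1$ plus a combination of first-layer gates with integer coefficients in $[-4,4]$. ■

Fix a rational $\delta$ with $0<\delta\le\min(1,\delta_0)/2$, and put

$$\varrho=1+\delta,\qquad D=1-\delta+\delta^2,\qquad \nu=\frac{\delta^3}{2(2n+1)}.$$

Call a quantity *moderate* if its absolute value is at most a constant depending only on $\delta$ times a fixed power of $LZ$. To a channel $(\mathbf G,\mathbf v)$ associate the symmetric matrix $\mathbf M$ defined by

$$\tfrac12\mathbf x^T\mathbf{Mx}=\sum_l\frac{x_l\,\big(x_l/2+(\mathbf{Gx})_l\big)}{v_l}. \tag{6}$$

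That is, $M_{ll}=1/v_l$ and $M_{lj}=G_{lj}/v_l+G_{jl}/v_j$ for $l\ne j$. Let $\mathcal X=\{\mathbf x\succeq\mathbf 0:\mathbf 1^T\mathbf x=1\}$.

**Lemma 3:** After possibly transposing $\mathcal N$, there is an integer $q\ge d/16$ such that, for all large enough $n$, one can construct a channel $(\mathbf G^0,\mathbf v)$ with the following properties. Its links are $q$ pairs $(a_i,b_i)$, $n$ pairs $(g^+,g^-)$, at most $q$ *listeners*, and one *slack link* $o$.

(i) On $\mathcal X$,

$$\tfrac12\mathbf x^T\mathbf M^0\mathbf x=\frac12\sum_i\Big(x_{a_i}+\frac{x_{b_i}}{\varrho}\Big)^2+\sum_g\frac{x_{g^+}^2+x_{g^-}^2}{2\nu}+\frac{x_o}{2v_o}+Q(\mathbf x),$$

where $Q\ge0$, and $Q=0$ when all listeners have zero power.

(ii) The entries of $\mathbf G^0$ and $(\mathbf I+\mathbf G^0)^{-1}$ are moderate. The entries of $\mathbf v$, $\mathbf u$ and $\bar{\mathbf u}$ are positive and moderate, with moderate reciprocals.

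(iii) Let $\mathbf C^0$ be given by (4) with $P=0$. Its entries are positive with moderate reciprocals, except at selected positions of $\mathcal N$, where they are at least $-3\delta/2$.

*Proof:* At least $d/2$ indices occur in $\mathcal N$. Hence $\mathcal N$ has at least $d/4$ diagonal positions, or at least $d/4$ indices occur in its off-diagonal positions. In both cases set $v_{a_i}=1$, $v_{b_i}=\varrho^2$, $v_{g^\pm}=\nu$, and $G^0_{ol}=1/2$ for all $l\ne o$. Gains not mentioned are zero. We take $n$ large enough that all indices of $\mathcal N$ are available as link labels.

*Diagonal case.* If there are $k\ge d/4$ diagonal positions, let $q=\max(1,\lfloor k/2\rfloor)\ge k/3$. Label the links so that all $(a_i,a_i)$ lie in $\mathcal N$, and also all $(b_i,b_i)$ if $k\ge2$. These are the selected positions. There are no listeners. Set

$$G^0_{a_ib_i}=\delta/\varrho,\qquad G^0_{b_ia_i}=(1-\delta)\varrho .$$

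*Off-diagonal case.* Regard the off-diagonal positions as edges of a graph. A minimal set of edges covering all their indices is a union of vertex-disjoint stars, with at least $d/8$ edges. After possibly transposing $\mathcal N$, at least half of these edges have the center of their star as row index. Select these $q\ge d/16$ positions and write them as $(m_i,a_i)$. The centers $m_i$, which need not be distinct, are the listeners. Set

$$G^0_{b_ia_i}=\varrho,\qquad G^0_{m_ib_i}=\delta,\qquad v_{m_i}=q .$$

In both cases, let $v_o=\nu+\frac12\sum_{l\ne o}u_l$, with $u_l$ as in Table I. There $q_m\le q$ is the number of indices $i$ with $m_i=m$. Substitution, using $\varrho D=1+\delta^3$, confirms that $\mathbf{Au}=\mathbf v$ and $\bar{\mathbf u}^T\mathbf A=\mathbf 1^T$.

TABLE I. THE VECTORS $\mathbf u$ AND $\bar{\mathbf u}$

| Link $l$ | $u_l$ | $\bar u_l$ |
|---|---|---|
| $a_i$, diagonal case | $(1-\delta\varrho)/D$ | $\delta^2/(2D)$ |
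| $b_i$, diagonal case | $2\delta\varrho/D$ | $1/(2\varrho D)$ |
| $a_i$, off-diagonal case | $1$ | $\delta^2/2$ |
| $b_i$, off-diagonal case | $\delta\varrho$ | $(1-\delta)/2$ |
| listener $m$ | $q-q_m\delta^2\varrho$ | $1/2$ |
| $g^\pm$ | $\nu$ | $1/2$ |
| $o$ | $\nu$ | $1$ |

In both cases $M^0_{a_ib_i}=1/\varrho$. On $\mathcal X$, the term of (6) belonging to $o$ equals $x_o/(2v_o)$. Taking for $Q$ the terms belonging to the listeners proves (i).

Column $o$ of $\mathbf H$ is zero, and $H_{ol}=\bar u_l>0$ for $l\ne o$. The rest of $\mathbf H$ is block diagonal.

- In the diagonal case, the block of $(a_i,b_i)$ has off-diagonal entries $G^0_{a_ib_i}/D$ and $G^0_{b_ia_i}/D$. Both diagonal entries equal $-\delta(1-\delta)/D\ge-\delta$.
- In the off-diagonal case, the blocks agree with those of $\mathbf G^0-(\mathbf G^0)^2$. Their only negative entries are $H_{m_ia_i}=-\delta\varrho\ge-3\delta/2$.

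Together with Table I and (4), this proves (ii) and (iii), apart from the entry $(b_1,b_1)$ when $k=1$. In that case $U=\mathbf 1^T\mathbf u=(1+\delta\varrho)/D+\delta^3/2$. Since $(1-\delta)(1+\delta\varrho)=1-\delta^3$,

$$C^0_{b_1b_1}=\frac{\delta}{D^2U}\big(1-(1-\delta)DU\big)\ge\frac{\delta^4}{2D^2U}.\qquad\blacksquare$$

**Lemma 4:** Let $q$ be as in Lemma 3, and take a circuit with $q$ inputs, padded with idle gates if necessary. For a suitable moderate integer $1/\lambda$, put $\gamma=\lambda^{4h+4}$ and $P=\lambda\gamma$. One can construct in polynomial time a single-tone instance of DSM($\mathcal N$), with total power $P$ and all $C_{lj}\ge-\delta_0$, such that

$$\begin{array}{ll} f^*\ge P-P^2\gamma/8 & \text{if the circuit is accepting,}\\ f^*\le P-3P^2\gamma/8 & \text{if the circuit is rejecting.}\end{array}\tag{7}$$

*Proof:* Every requirement on $\lambda$ below asks that $1/\lambda$ exceed a moderate bound that does not depend on $\lambda$. In particular, we take $\lambda\le1/\max(L,Z)$.

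*Step 1: a quadratic function that evaluates the circuit.* For a gate in layer $j\ge1$, let $\sigma_g=\lambda^{j+1}$. For $\mathbf x\in\mathcal X$ write

$$t_i=x_{a_i}/\lambda,\qquad \hat p_g=x_{g^+}/\sigma_g,\qquad \check p_g=x_{g^-}/\sigma_g,$$

and let $\hat z_g$ be $z_g$ evaluated at $(\mathbf t,\hat{\mathbf p})$. Define

$$\begin{aligned}E(\mathbf x)={}&\frac12\sum_i\Big(x_{a_i}+\frac{x_{b_i}}{\varrho}-\lambda\Big)^2+\sigma_n\hat p_n+Q(\mathbf x)\\&+\sum_g\frac{\sigma_g^2}{\nu}\Big[\frac12(\hat p_g-\check p_g-\hat z_g)^2+\hat p_g\check p_g\Big].\end{aligned}$$

All terms are nonnegative on $\mathcal X$.

Suppose $p_n(\mathbf t)=0$ with $\mathbf t\in[0,1]^q$. Set $x_{a_i}=\lambda t_i$, $x_{b_i}=\varrho\lambda(1-t_i)$, $\hat p_g=z_g^+$ and $\check p_g=(-z_g)^+$, and give the listeners zero power. Since $|z_g|\le Z^j$ in layer $j$, these coordinates of $\mathbf x$ sum to at most $\lambda L\le1$. Give the remainder to the slack link. Then $E(\mathbf x)=0$.

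Conversely, suppose $E(\mathbf x)<\gamma$. Since $\nu\le1$ and $\sqrt\gamma/\sigma_g\le\lambda^{h+1}$,

$$|\hat p_g-\hat z_g^+|\le|\hat p_g-\check p_g-\hat z_g|+\min(\hat p_g,\check p_g)\le3\lambda^{h+1}.$$

Induction over the layers gives

$$|\hat p_n-p_n(\mathbf t)|\le3\lambda^{h+1}(1+Z+\dots+Z^{h-1})\le\lambda^{h+1}Z^h\le\lambda.$$

Also $\hat p_n\le\gamma/\sigma_n\le\lambda$, so $p_n(\mathbf t)\le2\lambda<1$. A rejecting circuit therefore has $E\ge\gamma$ throughout $\mathcal X$.

*Step 2: realization by a channel.* The term of gate $g$ in $E$ equals

$$\frac{x_{g^+}^2+x_{g^-}^2}{2\nu}+\frac1\nu\Big[\frac12(\sigma_g\hat z_g)^2-(x_{g^+}-x_{g^-})\sigma_g\hat z_g\Big].$$

The function $\sigma_g\hat z_g$ is affine in $\mathbf x$, with coefficients at most $Z\lambda$ in absolute value. Constants can be written as linear functions on $\mathcal X$. By Lemma 3(i), we have on $\mathcal X$

$$E(\mathbf x)=\tfrac12\mathbf x^T(\mathbf M^0+\boldsymbol\Delta)\mathbf x+\mathbf c^T\mathbf x,$$

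where $\mathbf c$ has moderate entries, $\boldsymbol\Delta$ is symmetric, and $|\Delta_{lj}|\le\mu=3nZ\lambda/\nu$.

Let $\kappa=1-2\mu\max_lv_l$, which is at least $1/2$ for small $\lambda$. Define

$$\alpha_l=\frac12\Big(\frac{1-\kappa}{v_l}-\kappa\Delta_{ll}\Big)\ge\frac\mu2,$$

$$G_{lj}=\kappa G^0_{lj}+\frac{v_l}{2}(\kappa\Delta_{lj}+\alpha_l+\alpha_j)\quad(l\ne j),\qquad G_{ll}=0 .$$

Then $\mathbf G\succeq\mathbf 0$. The matrix (6) of the channel $(\mathbf G,\mathbf v)$ is

$$\mathbf M=\kappa(\mathbf M^0+\boldsymbol\Delta)+\boldsymbol\alpha\mathbf 1^T+\mathbf 1\boldsymbol\alpha^T. \tag{8}$$

The entries of $\mathbf G-\mathbf G^0$ are moderate multiples of $\lambda$, and $P\le\lambda$. For small $\lambda$, Lemma 3(ii), the Neumann series and (4) show that $\mathbf B$ is nonsingular and that the entries of $\mathbf C-\mathbf C^0$ are moderate multiples of $\lambda$. By Lemma 3(iii), $\mathbf C$ is then positive outside the selected positions and at least $-2\delta$ at them.

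If $\mathcal N$ was transposed in Lemma 3, replace $\mathbf G$ by $\mathbf V\mathbf G^T\mathbf V^{-1}$, where $\mathbf V=\mathrm{diag}(\mathbf v)$. This leaves $\mathbf M$ unchanged and turns $\mathbf C$ into $\mathbf V\mathbf C^T\mathbf V^{-1}$. The selected entries move to the transposed positions and are divided by $q$.

*Step 3: the weights.* Make each link a separate user with weight $w_l=v_l(1+P(\alpha_l-\kappa c_l))$, which is positive for small $\lambda$. For $\mathbf s=P\mathbf x$ with $\mathbf x\in\mathcal X$,

$$r_l=\ln\Big(1+P\,\frac{x_l+(\mathbf{Gx})_l}{v_l}\Big)-\ln\Big(1+P\,\frac{(\mathbf{Gx})_l}{v_l}\Big).$$

Using $|\ln(1+z)-z+z^2/2|\le z^3/3$ for $z\ge0$, and then (8), we obtain

$$\sum_lw_lr_l=P+P^2\Big[(\boldsymbol\alpha-\kappa\mathbf c)^T\mathbf x-\tfrac12\mathbf x^T\mathbf{Mx}\Big]+\omega P^3=P-\kappa P^2E(\mathbf x)+\omega P^3 .$$

Here $\omega$ is moderate, uniformly on $\mathcal X$. Taking $\lambda$ so small that $|\omega|\lambda\le1/8$ makes the last term at most $P^2\gamma/8$ in absolute value. Step 1 now gives (7). ■

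*Proof of Theorem 2:* The two cases of (7) are distinguished by comparing $f^*$ with $P-P^2\gamma/4$. They are also distinguished by the value of any $(1-\epsilon)$-optimal spectrum with $\epsilon=P\gamma/16$. For the circuits of Lemma 2(a), both $\tau$ and $\log(1/\epsilon)$ are polynomial in $|\phi|$. This proves (a).

For the circuits of Lemma 2(b) we have $h=4$. Then $\tau/\epsilon$ and the time spent by the reduction are $O((|\phi|2^{n_0/q})^{c_1})$ for an absolute constant $c_1$. Put $d_0=16c_1/c_0$ and $c=c_0/(16c_1)$. Since $q\ge d/16$, an algorithm as in (b) would decide $\phi$ in time $2^{c_0n_0}\mathrm{poly}(|\phi|)$, contradicting ETH. ■

It is observed in [1] that $\mathbf C\succeq\mathbf 0$ means that $\mathbf B^{-1}$ is an M-matrix $t\mathbf I-\mathbf T$, $\mathbf T\succeq\mathbf 0$, with $t=1$. Known classes of inverse M-matrices need not have $t=1$. This restriction turns out to be essential.

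**Corollary 1:** For every fixed $t>1$, problem (2) is NP-hard on instances where $\mathbf B^{-1}$ is an M-matrix $t\mathbf I-\mathbf T$ with $\mathbf T\succeq\mathbf 0$. It has no fully polynomial approximation scheme on these instances unless P = NP.

*Proof:* Use a diagonal pattern and $\delta_0=t-1$, so that $\mathbf T=\mathbf C+\delta_0\mathbf I\succeq\mathbf 0$. A matrix with nonpositive off-diagonal entries and a nonnegative inverse is an M-matrix [16]. The first claim thus follows from Theorem 2(a). For the second, take the first $2n_0$ diagonal positions, so that $q=n_0$. Lemmas 2(b) and 4 then make $\tau/\epsilon$ polynomial in $|\phi|$. ■

### C. Algorithm DSM-GP and a reweighted version

We turn to methods that solve a single GP. Let $\tilde C_{lj}=\max(C_{lj},0)$ and $\mathbf C^-=\tilde{\mathbf C}-\mathbf C\succeq\mathbf 0$. Algorithm DSM-GP [1] maximizes $\sum_lw_l\ln(y_l/(\tilde{\mathbf C}\mathbf y)_l)$ over positive $\mathbf y$ with $\tilde{\mathbf C}\mathbf y\preceq\mathbf y$. It returns a scaled copy of $(\mathbf I-\tilde{\mathbf C})\mathbf y$.

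**Theorem 3:** Let $\theta=\max_{l,j}[\mathbf B\mathbf C^-\mathbf B]_{lj}/F_{lj}$. If $\theta<1$, then DSM-GP returns $\mathbf s$ with $f(\mathbf s)\ge(1-\theta)f^*$. If $\mathbf 1^T\mathbf C^-\mathbf v>P$, then its GP is infeasible.

*Proof:* From $\mathbf B\mathbf C^-\mathbf B\preceq\theta\mathbf F$ and $\mathbf F\preceq\mathbf B$, induction gives $\mathbf 0\preceq(\mathbf B\mathbf C^-)^j\mathbf B\preceq\theta^j\mathbf F$ for $j\ge1$. For $\theta<1$ it follows that

$$(\mathbf I-\tilde{\mathbf C})^{-1}=\sum_{j\ge0}(\mathbf B\mathbf C^-)^j\mathbf B=\mathbf I+\tilde{\mathbf F},\qquad \mathbf F\preceq\tilde{\mathbf F}\preceq\frac{\mathbf F}{1-\theta}.$$

Thus DSM-GP exactly maximizes the function $\tilde f$ obtained from $f$ by replacing $\mathbf F$ with $\tilde{\mathbf F}$. By (3), $f\ge\tilde f\ge(1-\theta)f$, which proves the first claim.

If $\mathbf y$ is feasible, then $\mathbf s=\mathbf y-\mathbf{Cy}\succeq\mathbf C^-\mathbf y\succeq\mathbf 0$ and $\mathbf s\ne\mathbf 0$. Also $\mathbf y=\mathbf{Bs}\succeq\mathbf v\,(\mathbf 1^T\mathbf s)/P$. Hence $\mathbf 1^T\mathbf s\ge(\mathbf 1^T\mathbf C^-\mathbf v)(\mathbf 1^T\mathbf s)/P$, which proves the second claim. ■

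For example, take $L\ge6$, $\mathbf v=\mathbf 1$, $P=1/10$, $G_{21}=G_{32}=1/2$, and no other crosstalk. By (4), the only negative entry is

$$C_{31}=-\frac14+\frac{9/16}{P+L-3/4}<-\frac18 .$$

So DSM-GP is infeasible, although the fraction of negative entries is only $1/L^2$.

When all negative entries are diagonal, this failure can be avoided. Write $\beta_l=C^-_{ll}$. Algorithm 1 keeps the true power constraints and compensates for the clipping through the weights. It maximizes a tangent lower bound, in the spirit of SCALE [17].

**Algorithm 1** Reweighted DSM-GP, for a vector $\hat{\mathbf r}$ of guessed bit loadings

**Step 1** Set $\tilde w_l=w_l(1+\beta_le^{\hat r_l})$.

**Step 2** Maximize $\sum_l\tilde w_l\ln(y_l/(\tilde{\mathbf C}\mathbf y)_l)$ over positive $\mathbf y$, subject to $(\tilde{\mathbf C}\mathbf y)_l\le(1+\beta_l)y_l$ for all $l$.

**Step 3** Return $\mathbf s=(\mathbf I-\mathbf C)\mathbf y$, scaled to total power $P$.

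**Theorem 4:** Suppose that all negative entries of $\mathbf C$ are diagonal. If $\hat r_l$ equals the bit loading of one optimal solution on every link with $\beta_l>0$, then Algorithm 1 is optimal. If $\hat{\mathbf r}=\mathbf 0$, its output satisfies

$$f^*-f(\mathbf s)\le P\max_l\frac{w_l\beta_l}{v_l}. \tag{9}$$

*Proof:* The constraints in Step 2 are equivalent to $\mathbf s\succeq\mathbf 0$, and $(\tilde{\mathbf C}\mathbf y)_l/y_l=e^{-r_l}+\beta_l$. Define

$$\psi_l(r)=\int_{\hat r_l}^{r}\frac{\beta_l(e^x-e^{\hat r_l})}{1+\beta_le^x}\,dx\ \ge0 .$$

Differentiation in $r_l$ shows that the objective of Step 2 equals $\sum_lw_l(r_l-\psi_l(r_l))$ plus a constant. Let $\mathbf s^*$ solve (2), with bit loadings $r_l^*$. Comparing the output with $\mathbf s^*$ gives

$$f(\mathbf s)\ge f^*-\sum_lw_l\psi_l(r_l^*).$$

The first claim follows. For $\hat r_l=0$ the integrand is at most $\beta_le^x$, so $\psi_l(r_l^*)\le\beta_l(e^{r_l^*}-1)\le\beta_ls_l^*/v_l$. Summing with $\mathbf 1^T\mathbf s^*=P$ gives (9). ■

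## V. Application to Symmetric DSL Scenarios

Consider synchronous transmission by $N$ identical users, with total power $P=NP_0$. On tone $k$, every user has noise $v_k$ and every pair of users has crosstalk gain $g_k<1$. The numbers $P_0$, $v_k$ and $g_k$ do not depend on $N$. A certificate for a small bundle then yields a guarantee for every larger one.

**Corollary 2:** Suppose that in this scenario $\mathbf C\succeq\mathbf 0$ for $N_0\ge2$ users. Then, for $N$ users and any number of tones, Algorithm 1 with $\hat{\mathbf r}=\mathbf 0$ satisfies

$$f^*-f(\mathbf s)\le\frac{N(N-1)}{N_0(N_0-1)}\,\max_lw_l .$$

*Proof:* Let $a_k=1+(N-1)g_k$. On tone $k$ we have $u_l=v_k/a_k$ and $\bar u_l=1/a_k$, and the off-diagonal entries of the block of $\mathbf H$ equal $g_k/((1-g_k)a_k)\ge0$. By (4), only diagonal entries of $\mathbf C$ can be negative, and

$$C_{ll}=-\frac{(N-1)g_k^2}{(1-g_k)a_k}+\frac{v_k}{a_k^2(P+\mathbf 1^T\mathbf u)}.$$

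Put $\chi_k=P_0g_k^2/((1-g_k)v_k)$. For $N_0$ users, $C_{ll}\ge0$ implies $N_0(N_0-1)\chi_k\le1$. For $N$ users, $P\beta_l/v_k\le N(N-1)\chi_k$. Now apply (9). ■

In the synchronous symmetric simulations of [1], the certificate holds for six users. For seven and eight users, $140=7\cdot20$ and $352=8\cdot44$ negative entries are reported. This is consistent with diagonal entries turning negative one tone at a time.

We have not rerun those simulations. Provided that their channel has the form above, Corollary 2 gives the bounds in Table II. They bound the loss of the whole bundle, summed over all users and tones.

TABLE II. GUARANTEES FOR ALGORITHM 1 WITH $N_0=6$, UNIT WEIGHTS AND A 4 kHz SYMBOL RATE

| Users | Loss in bits per symbol, at most | Loss in kbit/s, at most |
|---|---|---|
| 7 | 2.02 | 8.1 |
| 8 | 2.70 | 10.8 |

With equal weights, averaging $\ln\mathbf y$ over all permutations of the users gives a symmetric solution of Step 2. That solution gives every user power $P_0$. For it, the bounds therefore also hold under per-user power constraints.

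## VI. Conclusion

For weighted sum rate maximization under one total power constraint, the nonnegativity condition of [1] cannot be waived at a single position without making exact optimization NP-hard. Approximate optimization remains polynomial for a fixed number of negative entries. Its exponent is linear in the number of rows and columns they occupy, and under ETH no pattern of large defect permits more than a constant-factor improvement. For diagonal negative entries, one reweighted GP already gives an explicit guarantee. Whether one negative entry also suffices for hardness with equal weights, or at high power, remains open.
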